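# Approximate Duality of Multiroute Flows and Cuts in Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a directed network with arbitrary arc capacities, a source $s$ and sinks $t_1,\dots,t_k$, an $h$-route cut is a set of arcs whose deletion leaves fewer than $h$ arc-disjoint paths from $s$ to each sink. We prove that, for every fixed $h$ and $\varepsilon>0$, the minimum $h$-route cut is within a factor $O(\log^{2+\varepsilon}k)$ of the maximum $h$-route flow. A factor $\Omega(\log k)$ is necessary for every $h\ge2$. Kolman and Scheideler proved a duality of this kind for undirected networks.

We also treat arbitrarily many sources when the demands are symmetric: a commodity uses $h$ routes in each direction, and it is cut as soon as one direction has fewer. For every fixed $h$ the gap is then at most $(\log N)^{O(h)}$, where $N$ is the size of the network. Both upper bounds come with randomized approximation algorithms that run in expected polynomial time for fixed $h$.

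## 1 Introduction

The max-flow min-cut theorem [9] holds equally in directed and undirected networks. With $k$ commodities the two kinds of networks behave differently. In undirected networks the minimum cut exceeds the maximum flow by a factor of only $O(\log k)$ [10, 17]. In directed networks the factor can approach $k$ [21], and it can be polynomial in the number of vertices [6]; see [3] for recent upper bounds. Two classical families of directed instances escape these examples. If the commodities share a *single source*, the duality is exact. If the demands are *symmetric*, so that a cut only has to put the two terminals into different strong components, the gap is polylogarithmic [22, 14, 8].

Multiroute flows, introduced by Kishimoto [13], model traffic that has to survive link failures. They are built from bundles of $h$ disjoint paths instead of single paths. The matching cuts have to push the connectivity of every commodity below $h$.

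The duality of multicommodity multiroute flows and cuts has been studied in undirected networks. Bruhn et al. [4] obtained a factor $O(h)$ for a single source and uniform capacities. For $h=2$ and arbitrary capacities, Chekuri and Khanna [5] proved a polylogarithmic bound, which was improved in [1] and then to $O(\log k\log\log k)$ by Guruganesh, Sanità and Swamy [12]. Kolman and Scheideler settled $h=3$ [16]. For a single source and every $h$ they proved the bound $O(h^52^{2h}(h+\log k)^2)$ [15]. Chuzhoy et al. [7] gave approximation algorithms for uniform capacities and bicriteria algorithms for general ones. When $h$ is part of the input, already one commodity captures the densest subgraph problem [12].

For directed networks and $h\ge 2$ we know of no earlier polylogarithmic bound, even with a single source.

**1.1 New results.** We show that both classical directed dualities extend, approximately, to every fixed number of routes and arbitrary capacities.

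* For a single source and $k\ge2$ sinks, the gap is at most $(2h)^{O(h^2/\varepsilon)}\log^{2+\varepsilon}k$ for every $\varepsilon\in(0,1]$ (Corollary 2.1). For every $h\ge2$ it can be as large as $\frac12\log k$ (Theorem 4.1).
* For symmetric demands and fixed $h$, the gap is $O(\log^{18(h+1)}N)$, where $N=|V|+|E|$ (Corollary 3.1). This follows from a low-diameter decomposition for the $h$-arc-connected classes of a digraph (Theorem 3.1).

Undirected networks with many sources are a special case of the second result. For that case a bound of order $\log^hk$ is announced without proof in [15], and we do not improve on it.

**1.2 Comparison with previous related results.** The algorithms in [1, 15, 16] grow balls around terminals. A finished ball is attached to the rest of the graph by fewer than $h$ edges, and the finished balls are kept disjoint or nested. In a digraph, a set with few entering arcs may have any number of leaving arcs, and such sets cannot in general be uncrossed into a laminar family.

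Our single-source algorithm lets the sets overlap. Each commodity is charged only for the vertices it *owns*, that is, the vertices of its set that can be reached inside the set from all of its routes. A branching argument shows that a vertex has few essentially different owners. Cuts for fewer routes let the commodity avoid the remaining vertices. The instance then falls apart into instances with $k^{1/M}$ commodities, for a large constant $M$, and we recurse. This recursion keeps the exponent of $\log k$ independent of $h$.

For symmetric demands we raise the connectivity one unit at a time. Every connectivity class receives a *territory*, and no vertex lies in many territories. The single-source algorithm makes the lengths outside a territory irrelevant to its class, so the classes can be split separately.

Several ingredients have known origins.

* Preparing a subgraph by cuts for fewer routes, so that later cuts can avoid it, is an idea of [15, Lemma 2.3].
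* Lemma 1.1 is a variant of the branching arguments for important separators [19, 20].
* Residual distances are the classical tool for shortest disjoint paths [24], and inequality (2.2) has the form of Gromov's hyperbolicity condition [11].
* The random radii of Section 2.2 follow Linial and Saks [18].
* The doubling argument in Lemma 3.1 is modeled on heavy paths [23].

**1.3 Preliminaries.** Let $G=(V,E)$ be a digraph, possibly with parallel arcs, with capacities $c$ and lengths $x\ge0$. Logarithms are binary. The arcs entering a vertex set $S$ are its *entries*, and $\mathrm{in}(S)$ is their number. The arcs leaving $S$ are its *exits*.

An *$r$-system* from $s$ to a set $A\not\ni s$ consists of $r$ arc-disjoint paths that start in $s$ and end in $A$. Let $\lambda(s,A)$ be the largest $r$ for which one exists. Let $d_r(s,A)$ be the minimum total length of an $r$-system, or $\infty$ if there is none. We put $d_0=0$ and $d_r(v,v)=0$, and we omit $s$ when it is clear. Menger's theorem and the submodularity of $\mathrm{in}$ give
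$$\lambda(A)=\min_{A\subseteq S\subseteq V\setminus\{s\}}\mathrm{in}(S),\qquad \lambda(A\cup B)+\lambda(A\cap B)\le\lambda(A)+\lambda(B).\tag{1.1}$$

By Menger's theorem, the union of $r$-systems from $u$ to $v$ and from $v$ to $w$ contains an $r$-system from $u$ to $w$. Hence $D_r(u,v)=d_r(u,v)+d_r(v,u)$ satisfies the triangle inequality. We call $u$ and $v$ *$r$-connected* if $D_r(u,v)<\infty$. This is an equivalence relation.

In the single-source problem, an elementary flow is an $h$-system from $s$ to some $t_i$. In the symmetric problem, it is an $h$-system from $s_i$ to $t_i$ together with one from $t_i$ to $s_i$; an arc used by both is loaded twice. An *$h$-route flow* gives nonnegative weights to elementary flows without exceeding the capacities. An *$h$-route cut* is an arc set that meets every elementary flow. Let $\nu$ be the maximum total weight of a flow and $C$ the minimum capacity of a cut. Clearly $\nu\le C$.

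By linear programming duality, $\nu$ is the minimum of $\sum_ec(e)x(e)$ over $x\ge0$ subject to
$$d_h(s,t_i)\ge1\ \ \text{for all } i,\qquad\text{respectively}\qquad D_h(s_i,t_i)\ge1\ \ \text{for all } i.\tag{1.2}$$
These programs are solvable in polynomial time, with minimum-cost flow as a separation oracle.

A random arc set $F$ has *rate* $\alpha$ if $\Pr[e\in F]\le\alpha x(e)$ for all $e$. Rates add under unions, also when the sets are chosen adaptively one after another. Rounding an optimal solution of (1.2) to a cut of rate $\alpha$ proves $C\le\alpha\nu$. Our procedures never delete an arc of length zero.

Both algorithms use the following lemma.

**LEMMA 1.1. (OWNERSHIP LEMMA)** *For every $j\ge0$ and $v\ne s$ there is a family $\mathcal X(v)$ of at most $j!$ sets $X$, each with $v\in X\subseteq V\setminus\{s\}$ and $\lambda(X)\ge j$, with the following property. Let $v\in S\subseteq V\setminus\{s\}$. If $v$ is reachable in $G[S]$ from every end of some $j$-system from $s$ to $S$, then $S$ contains a member of $\mathcal X(v)$.*

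*Proof.* We build a tree of sets with root $\{v\}$. A node $X$ with $\lambda(X)\ge j$ is a leaf and belongs to $\mathcal X(v)$. For any other node, let $W$ be the largest set with $X\subseteq W\subseteq V\setminus\{s\}$ and $\mathrm{in}(W)=\lambda(X)$. It exists by submodularity. The children of $X$ are the sets $X\cup\{u\}$, where $u\neq s$ is the tail of an entry of $W$. There are at most $\lambda(X)$ children, and by the maximality of $W$ each has a larger value of $\lambda$. Thus $|\mathcal X(v)|\le j!$.

The root is contained in $S$. Suppose that a node $X\subseteq S$ has $\lambda(X)<j$. Since $\mathrm{in}(W)<j$, some path of the given system ends outside $W$. A path in $G[S]$ from this end to $v$ uses an entry of $W$ with tail in $S$. So some child of $X$ is contained in $S$, and we can descend to a member of $\mathcal X(v)$. $\square$

## 2 Rounding Algorithm for a Single Source

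Fix $h$ and $\varepsilon\in(0,1]$. For $0\le j<h$ we describe a procedure $\mathrm{Cut}_j$. Its input is a threshold $\Delta>0$ and a list of $k$ *targets* $A\subseteq V\setminus\{s\}$ with $d_{j+1}(A)\ge\Delta$. It deletes a random set of arcs so that afterwards $\lambda(A)\le j$ holds for every target.

We prove by induction on $j$ and $k$ that its rate is at most $g_j(k)/\Delta$, where
$$g_j(k)=\Gamma^j\,\ell(k)^{p_j},\qquad \ell(k)=\max\{1,\log k\},\qquad p_j=2+\frac\varepsilon2+\frac{j\varepsilon}{2h}.$$
The constant $\Gamma\ge2$ is chosen in Section 2.5. We scale the lengths so that $\Delta=1$.

**2.1 Residual balls.** Let $f$ be an $r$-system from $s$ to $A$. The *residual graph* $G_f$ arises by reversing the arcs of $f$ and giving them length zero. Let $\rho(v)$ be the distance from $s$ to $v$ in $G_f$, and put
$$\rho(B)=\min_{v\in B}\rho(v),\qquad S(\theta)=\{v\mid\rho(v)>\theta\}\quad(\theta\ge0).$$

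The function $\rho$ is nondecreasing along each path of $f$, so each path contains at most one entry of $S(\theta)$. We call these arcs the *flow entries* of $S(\theta)$. The other entries are *pending at $\theta$*. An arc $e=uv$ outside $f$ satisfies $\rho(v)\le\rho(u)+x(e)$. It is therefore pending for a set of radii of measure at most $x(e)$, which gives:

> (2.1) If an arc set contains an arc pending at $\theta$ for every $\theta\in\Theta$, then its length is at least the measure of $\Theta$.

**LEMMA 2.1.** *If $f$ has length at most $\delta$, then for every $B\subseteq V\setminus\{s\}$,*
$$d_{r+1}(B)\ge\rho(B)\qquad\text{and}\qquad d_{r+1}(A\cup B)\le\rho(B)+\delta .$$

*Proof.* For $\theta<\rho(B)$, an $(r+1)$-system to $B$ uses $r+1$ entries of $S(\theta)$, and one of them is pending. This gives the first bound. Augmenting $f$ along a shortest residual path to $B$ gives the second. $\square$

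This settles two base cases. For $j=0$, take the empty system and delete the arcs pending at a uniformly random $\theta\in[0,1)$. The rate is 1.

For a single target $A$, take the least $r$ with $d_{r+1}(A)\ge\frac{r+1}{j+1}$ and a shortest $r$-system $f$ to $A$. Then $r\le j$, and Lemma 2.1 gives $\rho(A)\ge\frac1{j+1}$. Delete the arcs pending at a uniformly random $\theta\in[0,\frac1{j+1})$. The rate is $j+1\le g_j(1)$.

From now on $j\ge1$, $k\ge2$ and $\ell=\ell(k)$. Put
$$M=\big\lceil(48\,h!)^{2/\varepsilon}\big\rceil,\qquad \omega=\frac1{4M},\qquad\delta=\frac{\omega}{2j^2+4+\lceil\log\ell\rceil}.$$
A set $A$ is *cheap* if $d_j(A)<\delta$. For a cheap set we fix a shortest $j$-system and write $\rho_A$ and $S_A$ for the objects defined above. These objects, and the terms flow entry and pending, always refer to the input graph $G$.

Define the *similarity* of two sets by $\sigma(A,B)=d_{j+1}(A\cup B)$. For cheap $A$ and arbitrary $B,B'$, Lemma 2.1 gives
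$$\sigma(B,B')\ \ge\ \rho_A(B\cup B')\ \ge\ \min\{\sigma(B,A),\sigma(A,B')\}-\delta.\tag{2.2}$$

**2.2 Leaders and clusters.** For a cheap target $A$ and $0\le i\le M$, let $\mu_i(A)$ be the number of cheap targets $B$ with $\sigma(A,B)\ge i/M$. Since $\sigma(A,A)\ge1$, we have $k\ge\mu_0(A)\ge\dots\ge\mu_M(A)\ge1$. So we can give $A$ an *index* $i<M$ with
$$\mu_i(A)\le k^{1/M}\mu_{i+1}(A).\tag{2.3}$$

Each index $i$ is treated separately. Write $a=i/M$, so that $(i+1)/M=a+4\omega$. Among the targets of index $i$, choose a maximal family of *leaders* with pairwise similarity less than $a+4\omega-\delta$. For a leader $L$ put
$$U_L=S_L(a+3\omega).$$
Every target $A$ of index $i$ has $\sigma(L,A)\ge a+4\omega-\delta$ for some leader $L$. Then $A\subseteq U_L$ by Lemma 2.1, because $2\delta<\omega$. For the cheap targets it therefore suffices to achieve $\lambda(U_L)\le j$ for all leaders.

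Call two leaders $L,L'$ of index $i$ *adjacent* if the set $S_L(a+\omega)\cap S_{L'}(a+\omega)$ is cheap. We partition the resulting undirected graph into *clusters*. Let $R=\lceil\ell\rceil$. Each leader in turn draws an independent radius in $\{0,\dots,R\}$, with $\Pr[\text{radius}\ge m]=2^{-m}$ for $m\le R$. The still unclustered leaders within this radius form a cluster, distances being measured in the whole leader graph.

**LEMMA 2.2.** *Every cluster has at most $k^{1/M}$ leaders. Every fixed clique of leaders meets at most 3 clusters in expectation.*

*Proof.* Let $L,L'$ be adjacent, and let $I$ be their cheap intersection. Both $L$ and $I$ lie in $S_L(a+\omega)$, so $\sigma(L,I)\ge a+\omega$. The same holds for $L'$, and (2.2) gives $\sigma(L,L')\ge a+\omega-\delta$. Applying (2.2) at the midpoint of a path shows, by induction on $q$, that leaders at distance at most $2^q$ have similarity at least $a+\omega-(q+1)\delta$. Two leaders of a cluster are at distance at most $2R\le2^{\lceil\log\ell\rceil+1}$. Their similarity is thus at least $a+\delta$.

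Let $L$ minimize $\mu_{i+1}$ in its cluster. By (2.2), the targets counted by $\mu_{i+1}(L')$ form disjoint families for distinct leaders $L'$. Again by (2.2), if $L'$ is in the cluster of $L$, then these targets are all counted by $\mu_i(L)$. The first claim now follows from (2.3).

Consider a center at distance $m$ from a given clique. Its ball meets the clique only if the radius is at least $m$, and it contains the clique if the radius is at least $m+1$. For $m<R$, a ball that meets the clique therefore contains it with conditional probability at least $1/2$, and then no later cluster meets the clique. Such centers contribute at most 2 clusters in expectation. Centers with $m=R$ contribute at most $k2^{-R}\le1$. $\square$

The three steps that follow do not depend on the clusters.

**2.3 Owned vertices.** *Step 1.* Apply $\mathrm{Cut}_{j-1}$ with threshold $\delta$ to the targets that are not cheap, and to the sets $S_L(a+\omega)\cap S_{L'}(a+\omega)$ for nonadjacent leaders of equal index. These are at most $k^2$ sets. Let $G_1$ be the remaining graph.

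Consider a leader $L$ for which $U_L$ is cheap in $G_1$, and write $S=S_L$. Fix a $j$-system $f'$ to $U_L$ in $G_1$ of length less than $\delta$. Call $\theta\in[a+\omega,a+3\omega]$ *clean* if no arc of $f'$ is pending at $\theta$. The radii that are not clean have measure less than $\delta$. At a clean radius, the $j$ paths of $f'$ can enter $S(\theta)$ only through its at most $j$ flow entries. So each path uses exactly one flow entry and then stays in $S(\theta)$.

Choose a clean $\theta_0\le a+2\omega$, and let $b_1,\dots,b_j$ be the heads of the flow entries of $S(\theta_0)$. Let $Y_l$ be the set of vertices of $S(\theta_0)$ that cannot be reached from $b_l$ in $G_1[S(\theta_0)]$. The leader $L$ *owns* the vertices of
$$O_L=S(\theta_0)\setminus(Y_1\cup\dots\cup Y_j).$$

**LEMMA 2.3. (FEW OWNERS)** *For every outcome of Step 1 and every vertex $v$, the expected number of clusters that contain an owner of $v$ is at most $3M\,j!$.*

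*Proof.* Apply Lemma 1.1 in $G_1$, using initial segments of the paths of $f'$. If $L$ owns $v$, then $S_L(a+\omega)$ contains some $X\in\mathcal X(v)$. Two leaders with the same index and the same $X$ are adjacent, since otherwise Step 1 would have made $\lambda_{G_1}(X)\le j-1$. Thus the owners of $v$ are covered by $M\,j!$ cliques, and Lemma 2.2 applies. $\square$

**2.4 Avoiding the other vertices.** We continue with the same leader. Let $\Theta$ be the set of clean radii in $[a+2\omega,a+3\omega]$. Put $Y_l(\theta)=Y_l\cap S(\theta)$, and let $\varphi_\theta(B)$ be the number of flow entries of $S(\theta)$ with head in $B$. Two facts hold for $\theta\in\Theta$.

* In $G_1$, every entry of $Y_l(\theta)$ is an entry of $S(\theta)$. Indeed, $G_1$ has no arc from $S(\theta_0)\setminus Y_l$ to $Y_l$.
* We have $\varphi_\theta(Y_l(\theta))\le j-1$. Indeed, a path of $f'$ that enters $S(\theta_0)$ at $b_l$ stays in $S(\theta_0)\setminus Y_l$, and it uses a flow entry of $S(\theta)$.

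For $1\le l\le j$ and $0\le q<j$, let $\Theta_{l,q}$ be the set of $\theta\in\Theta$ with $\varphi_\theta(Y_l(\theta))=q$. If its measure is less than $\delta$, we discard all its radii. Otherwise we choose $\theta_{l,q}$ so that $\Theta_{l,q}\cap[0,\theta_{l,q}]$ has measure $\delta$, and we discard this initial part.

For each radius $\theta$ in this initial part, a $(q+1)$-system to $Y_l(\theta_{l,q})$ in $G_1$ uses $q+1$ entries of $Y_l(\theta)$. One of them is pending at $\theta$. By (2.1), $d_{q+1}(Y_l(\theta_{l,q}))\ge\delta$ in $G_1$.

*Step 2.* For each $q<j$, apply $\mathrm{Cut}_q$ in $G_1$ with threshold $\delta$ to the sets $Y_l(\theta_{l,q})$ of all these leaders. Each call has at most $jk$ targets. Let $G_2$ be the remaining graph.

*Step 3.* Apply $\mathrm{Cut}_{j-1}$ in $G_2$ with threshold $\delta$ to all sets $U_L$ that are not cheap in $G_2$. This includes those that were not cheap in $G_1$.

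The leaders not handled in Step 3 can now be cut inside what they own.

**LEMMA 2.4.** *If $U_L$ is cheap in $G_2$, then in every $(j+1)$-system to $U_L$ in $G_2$, the arcs with head in $O_L$ have total length at least $\omega/2$.*

*Proof.* Take a $j$-system $f''$ to $U_L$ in $G_2$ of length less than $\delta$. Discard also the radii at which one of its arcs is pending. The remaining part of $\Theta$ has measure at least $\omega-(j^2+2)\delta\ge\omega/2$. Fix a remaining radius $\theta$, and work in $G_2$.

The paths of $f''$ use one flow entry of $S(\theta)$ each. Hence $\lambda(B)\ge\varphi_\theta(B)$ for every $B\subseteq V\setminus\{s\}$. As $\lambda$ is submodular and $\varphi_\theta$ is additive, the sets for which equality holds are closed under union. Each $Y_l(\theta)$ is such a set by Step 2, because it lies in $Y_l(\theta_{l,q})$ for $q=\varphi_\theta(Y_l(\theta))$. Consequently $Y=\bigcup_lY_l(\theta)$ is contained in a set $Z\not\ni s$ with $\mathrm{in}(Z)=\varphi_\theta(Y)$.

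An entry of $S(\theta)\cup Z$ is either an entry of $Z$, or an entry of $S(\theta)$ with head in $S(\theta)\setminus Y\subseteq O_L$. At most $j-\varphi_\theta(Y)$ entries of the second kind are flow entries. So all but $j$ entries of $S(\theta)\cup Z$ are pending at $\theta$ and have their head in $O_L$. Every $(j+1)$-system to $U_L$ uses such an arc, and (2.1) completes the proof. $\square$

*Step 4.* For each cluster, keep the lengths of the arcs whose head is owned by one of its leaders, and set all other lengths to zero. With these lengths, apply $\mathrm{Cut}_j$ recursively in $G_2$, with threshold $\omega/2$, to those sets $U_L$ of the cluster that were not handled in Step 3.

Lemma 2.4 shows that these calls are legitimate. Afterwards $\lambda(A)\le j$ for every target.

**2.5 Summing it up.** By Lemmas 2.2 and 2.3, Step 4 has rate at most $3M\,j!\cdot8M$ times the rate of $\mathrm{Cut}_j$ on $k^{1/M}$ targets with threshold 1. If $k^{1/M}\ge2$, this is at most
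$$24M^2j!\cdot\Gamma^j(\ell/M)^{p_j}\le g_j(k)/2,$$
by the choice of $M$. Otherwise all clusters are singletons, and the rate is at most $24M^2h!$.

Steps 1–3 make $j+2$ calls, of total rate at most $(j+2)\,g_{j-1}(jk^2)/\delta$. Here $\ell(jk^2)\le2h\ell$ and $p_{j-1}\le3$. Also $\log\ell\le(3h/\varepsilon)\,\ell^{\varepsilon/(2h)}$. This rate is therefore
$$O(Mh^6/\varepsilon)\cdot\Gamma^{j-1}\ell^{p_j}.$$
For a suitable $\Gamma=(2h)^{O(h/\varepsilon)}$, both contributions are at most $g_j(k)/2$. This completes the induction.

The recursion of Step 4 has depth $O(1+\log\ell)$ and at most $k$ targets in total at each depth. Each call makes $j+2$ calls with a smaller $j$ and at most $jk^2$ targets. All sets of radii are unions of polynomially many intervals. So the running time is polynomial for fixed $h$ and $\varepsilon$.

**THEOREM 2.1.** *Let $\varepsilon\in(0,1]$ and $k\ge2$. Let $A_1,\dots,A_k$ be vertex sets of a digraph with $d_h(s,A_i)\ge\Delta$. There is a random arc set of rate $(2h)^{O(h^2/\varepsilon)}\log^{2+\varepsilon}k\,/\Delta$ whose deletion always leaves $\lambda(s,A_i)<h$ for all $i$. For fixed $h$ and $\varepsilon$ it can be sampled in polynomial time.*

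**COROLLARY 2.1.** *For every directed single-source instance with $k\ge2$ sinks and every $\varepsilon\in(0,1]$,*
$$\nu\le C\le(2h)^{O(h^2/\varepsilon)}\log^{2+\varepsilon}k\cdot\nu .$$

The same bound holds for internally vertex-disjoint routes. To see this, split every vertex into two vertices joined by an arc of length zero.

## 3 Rounding Algorithm for Symmetric Demands

In this section $h$ is fixed. We *separate* two vertices by making them not $h$-connected.

For convenience we attach to each vertex a *twin*, joined to it by $h$ arcs of length zero in each direction. This does not change $D_r$ on the original vertices, and it increases $N$ by a constant factor. All roots will be twins, so a root is never a terminal.

Let $\beta=C_h\log^3N$, where $C_h$ is sufficiently large. In particular, by Theorem 2.1 with $\varepsilon=1$, every call of $\mathrm{Cut}_j$ with at most $N^h$ targets has rate at most $\beta/\Delta$.

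In Sections 3.1–3.3 we work with a subgraph $H$, a root $z$ and an integer $0\le r<h$. A *tether* of a vertex $u$ is an $r$-system from $z$ to $u$ together with an $r$-system from $u$ to $z$.

A set $A$ of arcs is *linked from* a vertex $y$ if there are $|A|$ arc-disjoint trails starting at $y$ whose last arcs are the arcs of $A$. It is *linked to* $y$ if this holds in the reversed graph.

Linking is a special case of connectivity. Subdivide every arc and give its length to the first half. Then add a vertex $t_A$ with an arc of length zero from the midpoint of each arc of $A$. The linking trails correspond to $|A|$-systems from $y$ to $t_A$. In particular:

> (3.1) If $|A|\le r$ and $A$ is linked from $y'$, then $A$ is linked from $y$ within the union of the linking trails and any $r$-system from $y$ to $y'$.

**3.1 Territories.** Let $U\subseteq V\setminus\{z\}$ be a set of vertices with fixed tethers in $H$. Its *classes* are the classes of $(r+1)$-connectivity in $H$, restricted to $U$.

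**LEMMA 3.1. (TERRITORIES)** *For every class $K$ we can find at most $2r+4$ vertex sets disjoint from $K$, called its pockets, and at most three vertices of $U$, called its witnesses, such that:*

1. *Each pocket has at most $r$ entries, which are linked from $z$, or at most $r$ exits, which are linked to $z$. The linking uses only the tethers of the witnesses.*
2. *Let the territory $T_K$ be the set of vertices in no pocket of $K$. Every vertex lies in at most $(1+r!(1+\log N))^2\le\beta$ territories.*

*Proof.* Let $\mathcal I$ be the family of sets $S\not\ni z$ with $\mathrm{in}(S)\le r$. Call $X$ *strong* if $\lambda(z,X)\ge r$. Every set that avoids $z$ and meets $U$ is strong. By submodularity, if two members of $\mathcal I$ have a strong intersection, then their union and their intersection belong to $\mathcal I$.

For $u\in U$ let $I(u)$ be the smallest member of $\mathcal I$ containing $u$, or $V$ if there is none. Define $O(u)$ in the same way in the reversed graph. By Menger's theorem, $u$ and $u'$ are in the same class exactly if $I(u)=I(u')$ and $O(u)=O(u')$.

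We assign pockets to each value $I=I(u)$. The value $V$ gets none. Any other $I$ has exactly $r$ entries, one on each tether path from $z$ to $u$. Let $b_1,\dots,b_r$ be their heads. The pockets of $I$ are the following sets.

* The set $V\setminus I$. Its exits are linked to $u$ along the tether of $u$, and hence to $z$ by the reversed form of (3.1).
* For $l\le r$, the set of vertices of $I$ not reachable from $b_l$ in $H[I]$. Its entries are entries of $I$, so the tether of $u$ links them from $z$. It contains no vertex of $U$, since the tether of such a vertex would reach it inside $I$ from every $b_l$.
* One *candidate* $W(I)$ with the largest number of vertices of $U$. A candidate is a set $W\in\mathcal I$ such that $W\cap I$ is strong and $u\notin W$; the last condition is equivalent to $I\not\subseteq W$. If no candidate meets $U$, put $W(I)=\emptyset$. Otherwise the tether of any vertex of $W(I)\cap U$ links the entries of $W(I)$ from $z$.

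To find $W(I)$, it suffices to examine, for each $u'\in U$, the largest member of $\mathcal I$ that contains $u'$ and not $u$. This is a minimum cut computation.

We assign pockets to the values $O(u)$ in the same way in the reversed graph. The class of $u$ receives the pockets of $I(u)$ and of $O(u)$. Its witnesses are one of its own members and one vertex of $U$ from each of the two chosen candidates. This proves the first claim.

For the second claim, fix a vertex $v$. It suffices to show that at most $r!(1+\log N)$ values $I\ne V$ have $v$ outside all their pockets. By Lemma 1.1 with source $z$, each such $I$ contains one of at most $r!$ strong sets $X\ni v$. Fix $X$. Let $I_1,\dots,I_m$ be those of the values that contain $X$, in order of nondecreasing size. Write $I_i=I(u_i)$ and $W_i=W(I_i)$.

No $u_l$ lies in any $W_i$, since otherwise $v\in I_l\subseteq W_i$. Also $u_{i+1}\notin I_l$ for $l\le i$, since otherwise $I_{i+1}\subsetneq I_l$. Each set $I_l\cup W_l$ belongs to $\mathcal I$ and contains $X$. Hence
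$$R_i=\bigcup_{l\le i}(I_l\cup W_l)$$
belongs to $\mathcal I$ and is a candidate for $I_{i+1}$. It follows that $|W_{i+1}\cap U|\ge|R_i\cap U|\ge1$.

If $W_{i+1}$ and $R_i$ shared a vertex of $U$, their union would be a candidate. It would be better than $W_{i+1}$, because it contains $u_1$. So they share none, and $|R_{i+1}\cap U|\ge2|R_i\cap U|$. Thus $m\le1+\log N$. $\square$

Put $x_K(e)=x(e)$ if both ends of $e$ lie in $T_K$, and $x_K(e)=0$ otherwise. Then $\sum_Kx_K\le\beta x$.

**3.2 Preprocessing of the pockets.** Let $m=2r+4$ and $\eta=1/(8m)$. We construct graphs $H=H_0\supseteq H_1\supseteq\dots\supseteq H_m=H'$ with the following property.

> (3.2) Every set of at most $r$ arcs that is linked from (to) $z$ in $H_i$ is linked from (to) $z$ in $H_{i-1}$ by trails of total length less than $\eta$.

To obtain $H_i$, we work in the subdivided graph $H_{i-1}$. For each $1\le w\le r$ we apply $\mathrm{Cut}_{w-1}$ to all vertices $t_A$ with $|A|=w$ and $d_w(z,t_A)\ge\eta$. We do the same in the reversed graph. The total rate is at most $2rm\beta/\eta\le\beta^2$. This one preprocessing serves all classes.

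**LEMMA 3.2.** *Let $u\in K$ have a tether of length at most $\eta$. Suppose that $H'$ contains this tether and the tethers of the witnesses of $K$. If $D_h(u,v)\ge1$ in $H$ with lengths $x$, then $D_h(u,v)\ge1/2$ in $H'$ with lengths $x_K$.*

*Proof.* We may assume that $u$ and $v$ are $h$-connected in $H'$. As $r<h$, the vertex $v$ then lies in no pocket of $K$. Let $g$ be an $h$-system in $H'$ between $u$ and $v$, in either direction, viewed as a $0/1$ flow. We reroute $g$ in one pocket after another. Each rerouting turns a flow in some $H_i$ into a flow in $H_{i-1}$.

Let $W$ be the current pocket. By symmetry, assume that it has at most $r$ entries and that they are linked from $z$. By (3.1), they are linked from $u$ in $H'$. Each of these trails meets $W$ only in its last vertex, because all entries occur as last arcs.

Since $u,v\notin W$, the arcs of $g$ incident with $W$ form trails from entries to exits, and possibly cycles. Append these trails to the trails from $u$. This shows that the set
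$$A=\{\text{exits of }W\text{ used by }g\}\cup\{\text{entries of }W\text{ not used by }g\}$$
is linked from $u$ in $H_i$. Note that $|A|=\mathrm{in}(W)$.

By (3.1), $A$ is linked from $z$ in $H_i$. By (3.2) and (3.1), it is linked from $u$ in $H_{i-1}$ by trails of total length at most $2\eta$. Each of these $\mathrm{in}(W)$ trails uses an entry of $W$, and hence exactly one. The trails ending in exits therefore use precisely the entries that $g$ uses, and they stay in $W$ until their last arc. Replace the arcs of $g$ incident with $W$ by the parts of these trails from the entry on. The same entries and exits are used as before, so the result is again a $0/1$ flow of value $h$.

At the end we have a flow in $H$. Each of its arcs is an original arc of $g$ with both ends in $T_K$, or comes from a rerouting. Its $x$-length therefore exceeds the $x_K$-length of the original $g$ by at most $2m\eta=1/4$. Adding the two directions proves the lemma. $\square$

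**3.3 Splitting a class.** We need the known low-diameter decomposition for $h=1$ [22, 14, 2]. For completeness we include the standard proof.

**LEMMA 3.3.** *Every $n$-vertex digraph with lengths $x$ has a random arc set $F$ of rate $O(\log^2n)/\Delta$ such that any two vertices in one strong component after the deletion of $F$ have distance at most $\Delta$ before it.*

*Proof.* We process a vertex set $P$, initially all vertices. Suppose that the remaining part of $P$ contains $u,v$ with distance more than $\Delta$ from $u$ to $v$. In the subgraph induced by this part, the out-ball of $u$ and the in-ball of $v$ of radius $\Delta/2$ are disjoint. One of them, say the out-ball, has at most $|P|/2$ vertices. Draw $\theta\in[0,\Delta/2]$ with density proportional to $e^{-b\theta}$, where $b=2\ln(n+1)/\Delta$. Delete the exits of the ball of radius $\theta$ in this subgraph, remove the ball, and process it recursively. Repeat while such $u,v$ exist.

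If the ball contains the tail of a remaining arc $e$ with probability $\pi$, then $e$ is deleted with probability at most $b\,x(e)(\pi+1/n)$. Summed over the at most $n$ balls removed from $P$, this gives at most $2b\,x(e)$. The recursion has depth at most $\log n$. $\square$

**LEMMA 3.4. (SPLITTING LEMMA)** *Let $H$ have arbitrary nonnegative lengths. Let $K\not\ni z$ be a nonempty set of vertices with tethers of length at most $\gamma'=\gamma/(128\beta)$. There are a random vertex $q\in K$ and a random arc set $F$ of rate $O(\beta^2/\gamma)$ with the following property. Let $B=\{u\in K\mid D_{r+1}(u,q)\le\gamma\}$, with distances in $H$. Then the expected number of ordered pairs in $K\setminus B$ that are $(r+1)$-connected in $H-F$ is at most $\frac{31}{32}|K|^2$.*

*Proof.* Let $e^+(q,u)$ and $e^-(q,u)$ be the values of $d_{r+1}(q,u)$ and $d_{r+1}(u,q)$ after $z$ is identified with $q$. Choose $p,q\in K$ independently and uniformly, and form two sets.

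* $F_1$ is the output of $\mathrm{Cut}_r$ with $z$ and $q$ identified as the source, for all $u\in K$ with $e^+(q,u)\ge\gamma/4$. Given $q$, its rate is $4\beta/\gamma$.
* $F_2$ is the set from Lemma 3.3 for $\Delta=\gamma'$ in the residual graph $H_f$. Here $f$ is the part of the tether of $p$ that leads from $z$ to $p$. Its rate is at most $\beta/\gamma'$.

Let $F$ be the union of $F_1$, $F_2$ and their counterparts in the reversed graph. Write $\mathrm{sep}(F)$ for the fraction of ordered pairs in $K$ that are not $(r+1)$-connected in $H-F$.

Let $u$ be a third independent uniform vertex of $K$. If $\Pr[D_{r+1}(u,q)\le\gamma]\ge1/2$, then $\mathbb E|B|\ge|K|/2$ and we are done. Assume the contrary. We show that $\mathbb E\,\mathrm{sep}(F)\ge1/32$.

We have $d_{r+1}(q,u)\le e^+(q,u)+e^-(u,q)$. Indeed, a set that contains $u$ and not $q$ is entered $r+1$ times by the first system if it avoids $z$, and by the second if it contains $z$. Thus $D_{r+1}(u,q)$ is at most the sum of the four values $e^\pm(q,u)$ and $e^\pm(u,q)$. One of them is at least $\gamma/4$ with probability at least $1/8$. By symmetry we may assume that it is $e^+(q,u)$.

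Consider three bad events.

1. The vertices $p$ and $u$ are not $(r+1)$-connected in $H-F_1$. This has probability $\mathbb E\,\mathrm{sep}(F_1)$, since $(p,u)$ is independent of $F_1$.
2. $F_1$ contains an arc of $f$. This has probability at most $4\beta\gamma'/\gamma=1/32$.
3. The distance from $q$ to $u$ in $H_f$ is at most $\gamma'$, and $F_1$ contains an unreversed arc of a fixed shortest path. This also has probability at most $1/32$.

Suppose that $e^+(q,u)\ge\gamma/4$ and no bad event occurs. Then some set $S\ni u$ avoids $z$ and $q$ and has at most $r$ entries in $H-F_1$. It contains $p$, because the first event fails. Because the second fails, the paths of $f$ use all these entries and never leave $S$. So every entry of $S$ in $H_f$ is an unreversed arc of $F_1$. Because the third event fails, the distance from $q$ to $u$ in $H_f$ exceeds $\gamma'$.

Hence, in $H_f-F_2$, the set $Z$ of vertices reachable from one of $q,u$ misses the other. In $H-F_2$, every exit of $Z$ belongs to $f$, and no arc of $f$ enters $Z$. Each path of $f$ thus leaves $Z$ at most once, and $Z$ has at most $r$ exits. So $q$ and $u$ are not $(r+1)$-connected in $H-F_2$.

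Since $(q,u)$ is independent of $F_2$, we conclude that
$$\mathbb E\,\mathrm{sep}(F_2)\ge\tfrac18-\mathbb E\,\mathrm{sep}(F_1)-\tfrac1{16}.$$
One of the two expectations is therefore at least $1/32$. $\square$

**3.4 Raising the connectivity.** Put $\delta_r=\beta^{-6(h-r+1)}$ for $0\le r\le h$.

**LEMMA 3.5.** *Let $H$ be a subgraph containing all twin arcs, with lengths $x$ that vanish on them, and let $z$ be a twin. Consider a set of pairs $(u,v)$ of original vertices with $D_h(u,v)\ge1$ and $D_r(u,z)\le\delta_r$. There is a random arc set of rate $2/\delta_r$ that always separates all these pairs.*

*Proof.* We use downward induction on $r$. We describe an *attempt* that separates each pair with probability at least $1/2$. Independent attempts are repeated until every pair has been separated. Their expected number is $O(\log N)\le\beta$, so the repetition multiplies the rate by at most $\beta$.

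Let $r=h$. Then $D_h(v,z)\ge1/2$ for each pair, so $d_h(z,v)\ge1/4$ or $d_h(v,z)\ge1/4$. Two calls of $\mathrm{Cut}_{h-1}$, one of them in the reversed graph, separate $z$ from every such $v$ at rate $8\beta$. With probability at least $1-8\beta\delta_h\ge1/2$, the vertex $u$ stays $h$-connected to $z$. It is then separated from $v$.

Let $r<h$. For each first vertex $u$ of a pair, fix a tether of length at most $\delta_r$ and declare $u$ *active*. An attempt has $\lceil32\ln(4N^2)\rceil\le\beta$ rounds. It maintains a working graph, initially $H$, that contains the tethers of all active vertices. A round consists of five steps.

1. Apply Lemma 3.1 to the set of active vertices in the working graph.
2. Preprocess the working graph as in Section 3.2 to obtain $H'$. An active vertex *fails* if its tether, or the tether of a witness of its class, loses an arc.
3. For each class $K$, apply Lemma 3.4 to its vertices that have not failed, if there are any. Use the graph $H'$, the lengths $x_K$ and $\gamma=\delta_{r+1}/2$. This yields $q_K$, $B_K$ and $F_K$.
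4. For each class $K$, apply the induction hypothesis to the pairs $(u,v)$ with $u\in B_K$. Use the graph $H'$, the lengths $2x_K$, and the twin of $q_K$ as the root. The resulting arcs go to the output only, and are not deleted from the working graph. The vertices of $B_K$ are *done*.
5. Delete all sets $F_K$ from $H'$ to obtain the next working graph. A vertex that is not done fails if its tether loses an arc.

Vertices that fail or are done stop being active. The output also contains all arcs deleted from the working graph.

The tethers are short enough for Lemmas 3.2 and 3.4, as $\delta_r=\delta_{r+1}/\beta^6$. In step 4, Lemma 3.2 gives $D_h(u,v)\ge1$ for the lengths $2x_K$. The definition of $B_K$ gives the required bound $\delta_{r+1}$ on the distance to the new root. So all pairs of a vertex that is done are separated.

Since $\sum_Kx_K\le\beta x$, the deletions from the working graph in one round have rate
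$$\beta^2+O(\beta^3/\delta_{r+1})\le\beta^4/\delta_{r+1}.$$
A vertex depends on at most four tethers in a round. It therefore fails with probability at most $4\delta_r\beta^4/\delta_{r+1}=4/\beta^2$ per round, and with probability at most $1/4$ in the attempt.

Count the ordered pairs of active vertices, equal vertices included, that are $(r+1)$-connected in the working graph. By Lemma 3.4, the expectation of this number shrinks by a factor $31/32$ in each round. After the last round it is at most $1/4$, so no vertex is active with probability at least $3/4$. Each vertex is thus done with probability at least $1/2$.

Finally, step 4 has rate at most $2\beta\cdot2/\delta_{r+1}$. Over all rounds and attempts, the rate is at most $\beta^2(\beta^4+4\beta)/\delta_{r+1}\le2/\delta_r$. $\square$

**3.5 Summing it up.** For $r=0$ the condition $D_r(u,z)\le\delta_r$ is void. So Lemma 3.5 separates all pairs with $D_h(u,v)\ge1$ at rate $2\beta^{6(h+1)}$. The recursion has depth $h$, and each call makes polynomially many calls in expectation.

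**THEOREM 3.1.** *Fix $h$. For every digraph $G$ of size $N$ with nonnegative arc lengths and every $\Delta>0$, there is a random arc set $F$ of rate $O(\log^{18(h+1)}N)/\Delta$ such that any two vertices $u,v$ that are $h$-connected in $G-F$ satisfy $D_h(u,v)<\Delta$ in $G$. It can be sampled in expected polynomial time.*

**COROLLARY 3.1.** *For fixed $h$, every directed instance with symmetric demands satisfies*
$$\nu\le C\le O(\log^{18(h+1)}N)\cdot\nu .$$

For an undirected instance, replace each edge by two opposite arcs of the same length, and delete the edge if either arc is deleted. After cancelling opposite arcs, an $h$-system gives $h$ edge-disjoint paths. So a fractional cut stays feasible, and the rate only doubles.

## 4 Lower Bound

For $h=1$ and a single source we have $C=\nu$. With two routes a logarithmic factor is already unavoidable.

**THEOREM 4.1.** *For every $h\ge2$ and $k=2^D$ with $D\ge1$, there is a directed single-source instance with $k$ sinks and $C\ge\frac12\log k\cdot\nu>0$.*

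*Proof.* Let $h=2$. Take a complete binary tree of depth $D$, directed away from its root $s$. The leaves are the sinks. For each leaf $v$ add a vertex $w_v$ and a *light* arc $vw_v$ of capacity 1. Add an arc from $w_v$ to the sibling of every vertex other than $s$ on the tree path from $s$ to $v$. All arcs that are not light have capacity $k+1$. The light arcs form a cut, so a minimum cut contains only light arcs.

Consider a sink $t$ with tree path $s=a_0,a_1,\dots,a_D=t$, and let $b_l$ be the sibling of $a_l$. Let $S_l$ consist of the subtree of $a_l$ and all $w_v$ with $v$ in the subtree of $a_{l-1}$. The entries of $S_l$ are the arc $a_{l-1}a_l$ and the light arcs at the leaves in the subtree of $b_l$. A 2-system to $t$ therefore uses at least $D$ light arcs, and $\nu\le k/D$.

Suppose that, for every $l$, a cut spares the light arc at some leaf $v_l$ in the subtree of $b_l$. Then we can go from $a_{l-1}$ to $a_l$ through $b_l$, $v_l$ and $w_{v_l}$. This gives a path to $t$ that is arc-disjoint from the tree path, a contradiction. So for some $l$, the cut contains at least half of the light arcs in the subtree of $a_{l-1}$. The maximal subtrees with this property are disjoint and cover all leaves. Hence $C\ge k/2$. The same path shows that $\nu>0$.

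For $h>2$, replace each sink $t$ by a new sink with two arcs from $t$ and $h-2$ arcs from $s$, all of capacity $k+1$. $\square$

## 5 Conclusion

For every fixed number of routes, approximate duality holds in directed networks both for a single source and for symmetric demands. For a single source and fixed $h\ge2$, the worst gap lies between $\Omega(\log k)$ and $O(\log^{2+\varepsilon}k)$. We do not know its exact order, nor whether the dependence on $h$ can be made polynomial.

For symmetric demands, our proof loses a polylogarithmic factor with each unit of connectivity. It depends on $N$ rather than $k$, chiefly because the preprocessing handles all small sets of arcs at once. It would be interesting to obtain a bound $f(h)\log^{O(1)}k$ in this directed setting as well.
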